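\documentclass[sort&compress,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newdefinition{example}{Example}
\newdefinition{rmk}{Remark}

\newcommand{\re}{\mathbb{R}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{frontmatter}

\title{Smooth Sliding Control from the Sampled Sign of the Error: The Exact
Accuracy Exponent for Band-Limited and Gevrey Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how accurate a sliding mode loop can be when the
controller receives only the sign of the tracking error, sampled with period
$h$. The plant has one input, one output, any known relative degree and an
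uncertain constant positive gain. It may contain matched uncertainties that are
linearly bounded by the error state. Bounds on these quantities and on the
initial state are known. The matched disturbance satisfies
$|d^{(j)}|\le D\Omega^j(j!)^s$ for all $j\ge0$, which covers band-limited
($s=0$), analytic ($s=1$) and Gevrey ($s>1$) signals. Without measurement noise,
the least worst-case steady-state error is shown to be $\exp[-(1+o(1))E]$ as
$h\to0$, where $E=[s^s(s+1)\pi\ln2/(\Omega h)]^{1/(s+1)}$. No other way of
generating one bit per sample gives a larger exponent, even if the bits may
depend on the future disturbance. Every smaller multiple of $E$ is attained by a
set-valued predictor of fixed dimension, a linear averaging filter and a smooth
hold. The control is infinitely differentiable, its chattering decays with the
same exponent, and the gain from measurement noise to error is bounded
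independently of $h$. The results are asymptotic, and no claim of computational
efficiency is made.
\end{abstract}

\begin{highlights}
\item The exact exponent of the best accuracy of a noise-free sampled relay loop
is found for matched band-limited and Gevrey disturbances.
\item In the band-limited case the accuracy is $2^{-(1+o(1))\lambda}$, where
$\lambda$ is the number of samples per Nyquist interval.
\item In terms of this exponent, the sign of the error is as good as any one-bit
encoder.
\item Under known bounds, the design tolerates an uncertain constant gain,
linearly bounded matched uncertainty and measurement noise, at any relative
degree.
\end{highlights}

\end{frontmatter}

\section{Introduction}

A sliding mode cannot be kept exactly once the relay is sampled. The remaining
error and the accompanying numerical chattering are customarily measured by
powers of the sampling period $h$. A plain relay gives an error of order $h$.
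Estimating the disturbance from the previous step gives $h^2$ \cite{su}, and a
sliding mode of order $r$ gives $h^r$ \cite{levant}. Implicit discretization
removes the numerical chattering \cite{acary}. A recent implicit design attains
$h^3$ for a double integrator, an order which is optimal for Lipschitz
disturbances \cite{zapf}.

Another approach surrounds the relay with dynamics. The smooth sliding control
(SSC) of Hsu \cite{hsu} passes the relay output through an averaging filter and
uses a predictor to compensate for the lag. Peixoto, Serrantola and Lizarralde
\cite{dssc} let the parameters of both blocks vary with the tracking error. They
report less numerical chattering, and apply the scheme to an unmanned aerial
vehicle (UAV), with low-frequency wind among the intended disturbances. Their
work raises the question of how far this idea can go. If the predictor and the
filter may be chosen freely and the disturbance is smooth, how small can the
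error and the chattering of a sampled relay loop be made?

Related questions have been studied in three other areas. The first is
sigma-delta modulation, whose kinship with sliding modes is well known
\cite{sira}. With $\lambda$ bits per Nyquist interval, a band-limited signal can
be coded with an error of any polynomial order in $1/\lambda$ \cite{dd}, and
even with error $2^{-c\lambda}$ \cite{gunturk}, where $c\approx0.102$ in
\cite{dgk}. The entropy estimates of \cite{kt} impose $c\le1$. These schemes have
analog access to the signal, reconstruct it linearly and with delay, and owe
their stability to an $\ell^1$ bound on a filter. Their duality with predictive
coding is studied in \cite{oe}. The second area is control under data-rate
constraints \cite{nair,tatikonda}, where the encoder is part of the design,
whereas a relay is fixed and has no memory. The third is contextual search
\cite{pls,lpls}, in which a constant vector is located by comparisons. There,
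intrinsic volumes and parallel bodies at several scales are used to bound the
cumulative error. That idea is adapted below to a moving target and to a bound
that holds at every instant.

For the plants of Section~\ref{sec:problem}, which have matched and linearly
bounded uncertainty, a constant gain and known bounds, the contributions of this
paper are:
(i) a controller driven only by the sampled sign of the error, with infinitely
differentiable output, whose steady-state error and chattering are exponentially
small in a power of $1/h$, up to terms proportional to the noise and to the
nonsmooth part of the disturbance;
(ii) a lower bound for all one-bit encoders, which shows that the constant in the
exponent is the best possible; and
(iii) a geometric lemma which replaces the $\ell^1$ stability condition of
one-bit loops by the condition that the $\ell^2$ norm of the filter be less than
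two.
The lower bound is an entropy argument of classical type, and the main work lies
in attaining it. Since the predictor is nonlinear, nothing is claimed about the
best constant for sigma-delta modulation with linear reconstruction.

\subsection{Notations and Terminologies}

A power series $G(z)=\sum_{i\ge0}G_iz^i$ acts on signals with $z$ as the unit
delay, so that $(Gf)(t)=\sum_iG_if(t-i)$. The $\ell^1$ and $\ell^2$ norms of its
coefficients are $\|G\|_1$ and $\|G\|_2$. For vectors, $|\cdot|$ is the Euclidean
norm and $\|\cdot\|$ the maximum norm. The Fourier transform is
$\hat g(\omega)=\int g(t)\ex^{-\im\omega t}dt$, and $0^0:=1$. A \textit{body} is
a nonempty compact convex set. The letter $C$ denotes positive constants which
may change from line to line. They never depend on $h$, nor on the constants
$R,N,v_0,\alpha$ introduced below. The symbol $o(\cdot)$ refers to $h\to0$.

\section{Problem Formulation for Sampled Relay Control}\label{sec:problem}

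Consider a tracking error $e\in\re$ of known relative degree $r\ge1$,
\begin{equation}
e^{(r)}(t)=k_p\,[u(t)+d(t)+v(t)]\,,\qquad t\ge0\,,\label{eq:plant}
\end{equation}
with error state $x:=(e,\dot e,\dots,e^{(r-1)})$. Here $u$ is the control, $k_p$
is the high-frequency gain, $d$ is a smooth exogenous disturbance, and $v$
collects the remaining uncertain terms. The controller receives only the relay
outputs
\begin{equation}
b_k\in\{-1,1\}\,,\qquad b_k\,[e(kh)+\zeta_k]\ge0\,,\qquad k=1,2,\dots,
\label{eq:relay}
\end{equation}
where $\zeta_k$ is measurement noise. A \textit{one-bit controller} is any
deterministic rule which assigns an integrable control on $[kh,(k+1)h)$ to each
string $b_1,\dots,b_k$, for $k\ge0$.

\subsection{Control Objective}

The objective is to minimize the worst case of the steady-state error
$\limsup_{t\to\infty}|e(t)|$, including its values between samples. Chattering is
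measured by $|u+d|$, the distance from the control to the smooth signal that
cancels the disturbance.

\subsection{Main Assumptions}

All the bounding constants below are known to the designer.
\begin{description}
\item[(A0)] The gain is constant, with $0<\underline k_p\le k_p\le\bar k_p$.
Moreover $\|x(0)\|\le R$ and $|\zeta_k|\le N$, where $R>0$ and $N\ge0$.
\item[(A1)] The disturbance belongs to $C^\infty(\re)$ and, for some
$D,\Omega>0$ and $s\ge0$,
\[
|d^{(j)}(t)|\le D\,\Omega^j(j!)^s\,,\qquad\forall t\in\re\,,\quad\forall j\ge0\,.
\]
\item[(A2)] The signal $v$ is measurable and, for some $L,v_0\ge0$ and
$\alpha>0$,
\[
|v(t)|\le L\max_{0\le\tau\le t}\ex^{-\alpha(t-\tau)}\|x(\tau)\|
+R\,\ex^{-\alpha t}+v_0\,.
\]
\end{description}

\begin{rmk}{\bf (Disturbance Classes)}
For $s=0$, Bernstein's inequality shows that (A1) holds for every signal bounded
by $D$ with spectrum in $[-\Omega,\Omega]$. For $s=1$ the signals are analytic in
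a strip. For $s>1$ the class contains gusts of compact support, so the past of
$d$ does not determine its future. Assumption (A2) allows for uncertain linear
terms, stable inverse dynamics, and a nonsmooth disturbance of size $v_0$; see
Section~\ref{sec:uav}.
\end{rmk}

The results are expressed through
\begin{equation}
\lambda:=\frac{\pi}{\Omega h}\,,\qquad
E:=\big[s^s(s+1)\,\lambda\ln2\big]^{\frac1{s+1}}\,,\qquad
\omega_c:=\frac{\pi(s+1)\ln2}{E}\,.\label{eq:E}
\end{equation}
Thus $\omega_c=h\Omega(E/s)^s$ for $s>0$, and $\omega_c=h\Omega$ for $s=0$. Let
$\psi(\nu):=\max\{1-|\nu|^{1/s},0\}$ for $s>0$, and let $\psi$ be the indicator
of $[-1,1]$ for $s=0$. In both cases $\int_0^1\psi=1/(s+1)$.

These definitions have a simple interpretation. At the normalized frequency
$\omega$, the disturbance exceeds the level $\ex^{-E}$ by a factor of roughly
$\exp[E\psi(\omega/\omega_c)]$. The mean of the logarithm of this factor over
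$[-\pi,\pi]$ is $\ln2$, that is, one bit per sample.

\subsection{Error Dynamics}

Let $h\le1$ and measure time in samples by setting
\[
\bar e(t):=e(ht)/k_p\,,\qquad\bar d(t):=h^rd(ht)\,,\qquad\bar v(t):=h^rv(ht)\,.
\]
The control will be generated from a smooth signal $c$, vanishing for $t\le0$,
as
\begin{equation}
u(ht):=-h^{-r}c^{(r)}(t)\,.\label{eq:u}
\end{equation}
With $f:=c+\bar e$, the plant becomes
\begin{equation}
\bar e=f-c\,,\qquad f^{(r)}=\bar d+\bar v\,,\qquad
|\bar d^{(j)}|\le D(h\Omega)^j(j!)^s\,.\label{eq:f}
\end{equation}
We extend $f$ and $\bar e$ to $t<0$ by (\ref{eq:f}), with $\bar v=0$ there. The
\textit{sliding variable} is
\begin{equation}
\sigma_k:=\bar e(k)+\zeta_k/k_p\quad(k\ge1)\,,\qquad\sigma_k:=0\quad(k\le0)\,.
\label{eq:sigma}
\end{equation}
By (\ref{eq:relay}), $b_k\sigma_k\ge0$ whatever the value of $k_p$. This is why
the uncertain gain causes no loss.

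\section{One-Bit Smooth Sliding Control}\label{sec:design}

The controller consists of three blocks. A predictor turns $b_1,\dots,b_{k-1}$
into a number $q_k$. An averaging filter turns the $q_k$ into numbers $c_k$. A
smooth hold turns the $c_k$ into the signal $c$ of (\ref{eq:u}).

\subsection{Set-Valued Predictor}\label{sec:predictor}

For a body $K$ in a Euclidean space and $0<p<1$, define
\begin{equation}
\W(K):=\int\ex^{-\pi\dist(y,K)^2}dy\,,\qquad
\Phi(K):=\frac1{I_p}\int_0^\infty\ln\W(K/t)\;t^{p-1}dt\,,\label{eq:Phi}
\end{equation}
where $I_p:=\int_0^\infty\ln(1+1/t)\,t^{p-1}dt$. The first quantity is the Wills
functional \cite{wills}, in Hadwiger's integral form \cite{hadwiger}. The number
$\ln\W(K/t)$ measures the complexity of $K$ at resolution $t$ \cite{mourtada},
and $\Phi$ is a weighted sum of these complexities. The design rests on the
following fact: one comparison offsets the growth of $\Phi$ caused by one new
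coordinate.

\begin{lem}\label{lem:cut}
Let $K\subset\re^{n+1}$ be a body and let $a\in\re^{n+1}$ satisfy
$(1+|a|^2)^{1/2}\le\gamma_2<2$. Set
\begin{equation}
p:=\frac{\ln(2/\gamma_2)}{3+\ln(n+2)}\,.\label{eq:p}
\end{equation}
Then there is $q\in a^TK$ such that both bodies
\[
\Lambda^\pm:=\{(\xi,a^T\xi):\ \xi\in K,\ \pm(a^T\xi-q)\ge0\}
\]
satisfy $\Phi(\Lambda^\pm)\le\Phi(K)$.
\end{lem}

Now let $\bar G(z)=1+\sum_{i=1}^n\bar G_iz^i$ be real, with $n\ge2$ and
$\|\bar G\|_2\le\gamma<2$. Define
\[
\gamma_1:=\frac{2\gamma+2}{3}\,,\quad\gamma_2:=\frac{\gamma+4}{3}\,,\quad
\beta:=(\gamma/\gamma_1)^{1/n}\,,\quad a_0:=(\gamma_2^2-\gamma_1^2)^{1/2}\,,
\]
and $a:=(-\bar G_1\beta^{-1},\dots,-\bar G_n\beta^{-n},a_0)$. Then
$1+|a|^2\le\gamma_2^2$. Given a positive \textit{modulation sequence} $M_k$, the
predictor starts from $K_1:=\{0\}\subset\re^n$. At step $k$ it forms
\[
K_k':=K_k\times[-M_k/a_0,M_k/a_0]
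\]
and takes as $q_k$ the number given by Lemma~\ref{lem:cut} for $K_k'$. When $b_k$
arrives, it sets
\begin{equation}
K_{k+1}:=\big\{\beta\,(a^T\xi-q_k,\xi_1,\dots,\xi_{n-1}):\
\xi\in K_k',\ b_k(a^T\xi-q_k)\ge0\big\}\,.\label{eq:update}
\end{equation}
This is a body for either value of $b_k$.

\begin{prop}\label{prop:predictor}
There is $\Gamma\le\exp(C_\gamma\ln^2n)$, where $C_\gamma$ depends only on
$\gamma$, with the following property. Let $M_{j+1}\ge\beta^{1/2}M_j$ for all
$j$, and let $\sigma_j=0$ for $j\le0$. If
\[
(\bar G\sigma)_j=w_j-q_j\,,\qquad|w_j|\le M_j\,,\qquad b_j\sigma_j\ge0
\qquad(1\le j\le k)\,,
\]
then $|\sigma_k|\le\Gamma M_k$.
\end{prop}

Both statements are proved in \ref{ap:predictor}.

\begin{rmk}{\bf (The Constant Two)}
Let $P$ be a real polynomial with $P(0)=1$, and let $\mathcal M$ be the product
of the moduli of the unstable poles of $P\sigma=w-q'$. By Szeg\H{o}'s theorem,
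$\mathcal M=\inf\|PQ\|_2$ over real polynomials with $Q(0)=1$. Suppose that
$\mathcal M<2$, the initial conditions are zero and a bound on $w$ is known.
Applying Proposition~\ref{prop:predictor} to $\bar G=PQ$, with $Qq'=q$, keeps
$\sigma$ bounded, and hence also $q'=w-P\sigma$. For $\mathcal M>2$ no one-bit
encoder can do this \cite{nair,tatikonda}. So the constant two cannot be
increased. The condition resembles Lee's empirical rule for sigma-delta
modulators, which limits the peak gain of the filter to two \cite{lee}.
\end{rmk}

\subsection{Averaging Filter}\label{sec:filter}

Fix $\delta\in(0,1)$ and choose $\theta\in(0,1)$ with $\theta^3>1-\delta$. Put
\[
\kappa_1:=\theta\ln2\,,\quad\kappa_2:=\tfrac12(1-\theta)\ln2\,,\quad
\gamma:=\ex^{\kappa_1+\kappa_2}<2\,,
\]
and, for small $h$, $\omega_b:=\omega_c/\theta$ and $\rho:=1-\omega_b^2$. Let
$\mu_h$ be the probability measure with density
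$\frac{s+1}{2\omega_b}\psi(\phi/\omega_b)$. For $|z|<1$ define
\begin{align}
G_h(z)&:=\gamma\exp\Big[-\frac{\kappa_2}{\sqrt{1-z}}
-\kappa_1\int\frac{1+\rho\ex^{\im\phi}z}{1-\rho\ex^{\im\phi}z}\,
\mu_h(d\phi)\Big]\,,\label{eq:Gh}\\
G_0(z)&:=\gamma\exp\Big[-\frac{\kappa_2}{\sqrt{1-z}}
-\kappa_1\frac{1+z}{1-z}\Big]\,.\label{eq:G0}
\end{align}
Their coefficients $G_{h,i}$ and $G_{0,i}$ are real, and both functions equal one
at $z=0$. The averaging filter is $1/G_h$, that is,
\begin{equation}
c_k=q_k-\sum_{i\ge1}G_{h,i}\,c_{k-i}\quad(k\ge1)\,,\qquad c_k=0\quad(k\le0)\,.
\label{eq:avg}
\end{equation}
The integral in (\ref{eq:Gh}) shapes the attenuation to the disturbance class.
The square-root term is a classical device for obtaining smooth boundary values
\cite{tw}. Here it makes the coefficients decay uniformly in $h$, so that one
predictor serves for all small sampling periods.

\begin{prop}\label{prop:filter}
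The following statements hold for all sufficiently small $h$.
\begin{enumerate}
\item[(a)] $\|G_0\|_2\le\gamma$ and $|G_{0,i}|\le C\exp(-i^{1/5}/C)$, where $C$
depends only on $\theta$.
\item[(b)] $|G_{h,i}|\le C_l(1+i)^{-l}$ for every $l$, and
$\|G_h-G_0\|_1\to0$ as $h\to0$.
\item[(c)] There is a kernel $g_h$, supported in $[0,\infty)$ and satisfying
$\int(1+t)|g_h|\,dt\le C$, such that $G_hf=g_h*f^{(r)}$ whenever $f^{(r)}$ is
bounded.
\item[(d)] Under (A1), $|g_h*\bar d|\le\ex^{-(1-\delta)E}$ on $\re$.
\end{enumerate}
\end{prop}

The proof is in \ref{ap:filter}.

\subsection{Smooth Hold}\label{sec:hold}

A zero-order hold would leave a ripple of polynomial order between samples. We
interpolate instead at quadratically spaced delays, as in the sparse filters of
\cite{gunturk,dgk}. Let $j_0:=3(r+1)$,
$m:=\lfloor(3/(h\Omega))^{1/(s+1)}\rfloor$, and take $h$ so small that
$m\ge j_0$. The set
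\[
\mathcal N:=\{0,1,\dots,j_0+r-1\}\cup\{\lfloor j^2/3\rfloor:\ j_0\le j\le m\}
\subset[0,m^2]
\]
has $m+r+1$ elements. Let $P_k[c]$ be the polynomial of degree at most $m+r$ that
takes the value $c_{k-i}$ at $k-i$ for each $i\in\mathcal N$. Fix a smooth
$\chi:[0,1]\to[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. For
$t\in[k,k+1]$, set
\begin{equation}
c(t):=[1-\chi(t-k)]\,P_k[c](t)+\chi(t-k)\,P_{k+1}[c](t)\,.\label{eq:hold}
\end{equation}
Near $t=k$ one has $c=P_k[c]$. Hence $c\in C^\infty$, $c(k)=c_k$, and $c$
vanishes near $0$. The law is causal, since $c_{k+1}$ depends only on
$b_1,\dots,b_k$.

\begin{prop}\label{prop:hold}
Let (\ref{eq:f}) and (\ref{eq:hold}) hold, with $h$ sufficiently small. For
$k\ge0$, $0\le j\le r$ and almost every $t\in[k,k+1]$,
\[
|\bar e^{(j)}(t)|\le C\Big(\max_{k-m^2\le i\le k+1}|\bar e(i)|
+\sup_{[k-m^2,\,k+1]}|\bar v|+\ex^{-E}\Big)\,.
\]
\end{prop}

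The proof is in \ref{ap:hold}.

\section{Closed Loop Convergence Results}

It remains to choose $\bar G$ and $M_k$. Let $\bar G$ be the Taylor polynomial of
$G_0$ of degree $n$, so that $\|\bar G\|_2\le\gamma$. By
Proposition~\ref{prop:filter}(a), $\|G_0-\bar G\|_1$ decays faster than
$\exp(-C_\gamma\ln^2n)$. We can therefore fix $n$, depending only on $\delta$,
with $\|G_0-\bar G\|_1\le1/(8\Gamma)$. By Proposition~\ref{prop:filter}(b),
\begin{equation}
\|G_h-\bar G\|_1\le1/(4\Gamma)\label{eq:close}
\end{equation}
for small $h$. The modulation sequence is $M_k:=2C_1\Pi(k)$, where
\begin{equation}
\Pi(t):=\varepsilon+\frac{A}{t+T}\,,\qquad
\varepsilon:=\ex^{-(1-\delta)E}+N+h^rv_0\,.\label{eq:Pi}
\end{equation}
The constants $C_1$, $T$ and $A$ are specified in \ref{ap:upper} in terms of
$\delta$, $h$ and the known bounds.

\begin{thm}\label{thm:upper}
Consider the plant (\ref{eq:plant})--(\ref{eq:relay}) under (A0)--(A2), and let
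$\delta\in(0,1)$. There are $h_0,C>0$, depending only on $\delta$, $r$, $s$, $D$,
$\Omega$, $L$, $\underline k_p$ and $\bar k_p$, such that the following holds for
$0<h\le h_0$. The one-bit controller (\ref{eq:u}), (\ref{eq:update}),
(\ref{eq:avg}), (\ref{eq:hold}) produces a control $u\in C^\infty$ with $u(0)=0$.
The signals $x$ and $u$ are bounded on $[0,\infty)$ and, for $0\le j<r$,
\begin{align*}
\limsup_{t\to\infty}|e^{(j)}(t)|
&\le C\,h^{-j}\big(\ex^{-(1-\delta)E}+N+h^rv_0\big)\,,\\
\limsup_{t\to\infty}|u(t)+d(t)|
&\le C\,h^{-r}\big(\ex^{-(1-\delta)E}+N+h^rv_0\big)\,.
\end{align*}
The dimension $n$ of the predictor depends only on $\delta$.
\end{thm}

\begin{proof}
The averaging filter reduces the loop to the model of
Proposition~\ref{prop:predictor}, with two perturbations. The mismatch
$G_h-\bar G$ has small gain by (\ref{eq:close}), and the state-dependent
uncertainty has gain of order $h$. The complete proof is in \ref{ap:upper}.
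\end{proof}

\begin{thm}\label{thm:lower}
Fix $\delta>0$, $k_p$ and the constants in (A0)--(A1), and let $v\equiv0$. For
all sufficiently small $h$ the following holds. Take any one-bit controller, and
let its bits be arbitrary functions of $x(0)$ and of the whole signal $d$. Then
there are $x(0)$ and $d$ satisfying (A0)--(A1) for which
\[
\limsup_{k\to\infty}|e(kh)|\ge\ex^{-(1+\delta)E}\,.
\]
\end{thm}

\begin{proof}
At this accuracy, a suitable random disturbance produces more than one bit of
entropy per sample. The complete proof is in \ref{ap:lower}.
\end{proof}

Since $\delta$ is arbitrary, the two theorems give the exact exponent.

\begin{cor}\label{cor:main}
Assume (A0)--(A2) with $N=v_0=0$. Let $\varepsilon^*(h)$ be the infimum, over
one-bit controllers driven by the relay (\ref{eq:relay}), of the worst case of
$\limsup_{t\to\infty}|e(t)|$. Then
\[
\ln\frac1{\varepsilon^*(h)}=(1+o(1))
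\Big[\frac{s^s(s+1)\,\pi\ln2}{\Omega h}\Big]^{\frac1{s+1}}\,,\qquad h\to0\,.
\]
\end{cor}

The leading term does not depend on the relative degree or on the size of the
uncertainty. Since $h^{-r}=\ex^{o(E)}$, the chattering bound in
Theorem~\ref{thm:upper} then has the same leading exponent as the error bound.

\begin{example}{\bf (Band-Limited Disturbances)}
For $s=0$, $\varepsilon^*(h)=2^{-(1+o(1))\lambda}$. Asymptotically, every relay
decision made within a Nyquist interval adds one binary digit of accuracy, and
this accuracy holds in real time.
\end{example}

\begin{example}{\bf (Analytic Disturbances and Gusts)}
For $s=1$ the exponent is $E=(2\lambda\ln2)^{1/2}$. For $s=2$, where the
disturbance may start from rest at an unknown time, it is
$E=(12\lambda\ln2)^{1/3}$.
\end{example}

\begin{rmk}{\bf (Limitations)}
The constants $n$, $C$ and $1/h_0$ given by the proofs are very large. The
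predictor stores a polytope whose number of faces is not bounded here. The filter
(\ref{eq:avg}) uses its whole past, and $c$, being an $r$-fold integral of $u$,
need not be bounded. Exact arithmetic is assumed. The bound $R$ does not affect
$h_0$ or the final accuracy, but it must be known, and the transient control can
be large. Saturation and unmodelled actuator dynamics are not considered.
\end{rmk}

\section{Application: Trajectory Tracking of UAVs}\label{sec:uav}

In \cite{dssc}, each channel of a UAV with inner velocity loops is modelled by
\[
\dot\eta=A_\eta\eta+B_\eta\dot y\,,\qquad
\ddot y=-a_p\dot y-C_\eta\eta+k_p[u+d_p(y,\dot y,t)]\,,
\]
with $A_\eta$ Hurwitz and $\eta$ unmeasured. Suppose that $d_p$ is globally
Lipschitz in $(y,\dot y)$, uniformly in $t$. This excludes the quadratic terms
that \cite{dssc} allows. Suppose also that $\dot y_m$, $\ddot y_m$ and
$d_m(t):=d_p(y_m,\dot y_m,t)$ satisfy (A1), where $y_m$ is the desired
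trajectory. With $e:=y-y_m$ and
$\eta_m(t):=\int_0^\infty\ex^{A_\eta\tau}B_\eta\dot y_m(t-\tau)d\tau$, one
obtains (\ref{eq:plant}) with $r=2$ and
\begin{align*}
d&=d_m-(\ddot y_m+a_p\dot y_m+C_\eta\eta_m)/k_p\,,\\
v&=d_p(y,\dot y,t)-d_m-[a_p\dot e+C_\eta(\eta-\eta_m)]/k_p\,.
\end{align*}
Convolution with an integrable kernel changes only the constant $D$ in (A1), so
$d$ satisfies (A1) with the same $\Omega$ and $s$. The difference $\eta-\eta_m$
is the state of a stable linear system driven by $\dot e$. Hence $v$ satisfies
(A2) with $v_0=0$, for any $\alpha$ below the decay rate of $A_\eta$. Given bounds
on the parameters and on the initial state, Theorem~\ref{thm:upper} applies, with
the sampled sign of the position error as the only measurement.

\section{Conclusion}

For matched band-limited and Gevrey disturbances, the best steady-state accuracy
of a noise-free sampled relay loop has been determined up to a factor $1+o(1)$ in
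the exponent. It coincides with the entropy limit for one bit per sample. It is
approached by a predictor and an averaging filter, with a smooth control, in
spite of an uncertain constant gain and linearly bounded uncertain dynamics.
Efficient approximations of the predictor, operation without known bounds, and
time-varying gains remain open.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{ap:upper}

The envelope (\ref{eq:Pi}) is decreasing and satisfies
\begin{equation}
\Pi(t-\tau)\le(1+\tau/T)\,\Pi(t)\,,\qquad0\le\tau\le t\,.\label{eq:slow}
\end{equation}
By (\ref{eq:close}) and Proposition~\ref{prop:filter}(b), we can choose
$T\ge\max\{m^2+1,1/(\alpha h)\}$ so large that
\begin{equation}
1+\frac1T\le\beta^{-1/2}\,,\qquad
\sum_{i\ge1}\Big(1+\frac iT\Big)|G_{h,i}-\bar G_i|\le\frac1{2\Gamma}\,.
\label{eq:T}
\end{equation}
In particular $M_{k+1}\ge\beta^{1/2}M_k$. For $t\le0$, Taylor's formula gives
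$|f(t)|\le F(1+|t|)^r$ with $F:=rR/\underline k_p+D$. Choose $A\ge(L+1)RT$ so
large that
\begin{equation}
F\sum_{i\ge k}(1+i)^r|G_{h,i}|\le\Pi(k)\quad(k\ge1)\,,\qquad
F(1+m^2)^r\le\Pi(m^2+1)\,.\label{eq:A}
\end{equation}
This is possible, again by Proposition~\ref{prop:filter}(b). Finally, let $C_1$
be a bound, uniform for small $h$, on
$2+2\int(1+t)|g_h|\,dt+\|G_h\|_1/\underline k_p$.

\medskip
{\bf Part A: Analysis for a Given Bound on the Uncertainty}
\medskip

Suppose that $|\bar v|\le2\Pi$ on $[0,\infty)$. By (\ref{eq:f}) and
(\ref{eq:sigma}), $\sigma_k+c_k=f(k)+\tilde\zeta_k$ for every integer $k$, where
$\tilde\zeta_k:=\zeta_k/k_p$ for $k\ge1$ and $\tilde\zeta_k:=-f(k)$ otherwise.
Apply $G_h$, and use (\ref{eq:avg}) and Proposition~\ref{prop:filter}(c). For
$k\ge1$ this gives
\[
(G_h\sigma)_k=w_k^0-q_k\,,\qquad
w_k^0:=(g_h*\bar d)(k)+(g_h*\bar v)(k)+(G_h\tilde\zeta)_k\,.
\]
Proposition~\ref{prop:filter}(d), (\ref{eq:slow}) and (\ref{eq:A}) yield
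$|w_k^0|\le C_1\Pi(k)=M_k/2$. Moreover,
\[
(\bar G\sigma)_k=w_k-q_k\,,\qquad
w_k:=w_k^0+\sum_{i\ge1}(\bar G_i-G_{h,i})\,\sigma_{k-i}\,.
\]
Assume that $|w_j|\le M_j$ and $|\sigma_j|\le\Gamma M_j$ for $1\le j<k$. By
(\ref{eq:slow}) and (\ref{eq:T}), the last sum is at most $M_k/2$ in modulus.
Hence $|w_k|\le M_k$, and Proposition~\ref{prop:predictor} gives
$|\sigma_k|\le\Gamma M_k$. By induction, $|\bar e(k)|\le C\,\Pi(k)$ for all
$k\ge1$.

Now apply Proposition~\ref{prop:hold}. On the nonnegative part of the window
$[k-m^2,k+1]$ one has $\Pi\le2\Pi(t)$, because $T\ge m^2+1$. Samples with $i\le0$
occur only if $t\le m^2+1$, and then $|\bar e(i)|\le\Pi(t)$ by (\ref{eq:A}).
Therefore
\begin{equation}
|\bar e^{(j)}(t)|\le C_2\,\Pi(t)\,,\qquad0\le j\le r\,,\label{eq:C2}
\end{equation}
for all $t\ge0$ (almost all, if $j=r$). The constant $C_2$ does not depend on
$h$, $R$, $N$, $v_0$ or $\alpha$.

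\medskip
{\bf Part B: Closing the Loop through the Uncertainty}
\medskip

Take $h$ so small that $hL\bar k_pC_2<1$. Let $V(t)$ be $h^r$ times the
right-hand side of (A2) at time $ht$. It is continuous, and $|\bar v|\le V$. The
choice of $A$ gives $V(0)\le\Pi(0)$.

Suppose that $t^*$ is the first time at which $V=2\Pi$. Replacing $\bar v$ by
zero after $t^*$ does not change the solution up to $t^*$, by causality. Part A
applies to the modified solution, so (\ref{eq:C2}) holds on $[0,t^*]$. There,
$h^r\|x(ht)\|\le h\bar k_pC_2\Pi(t)$. Since $\alpha h\ge1/T$, one has
$\ex^{-\alpha h\tau}(1+\tau/T)\le1$ and $R\ex^{-\alpha ht}\le A/(t+T)$. Using
(\ref{eq:slow}), we obtain
\[
V(t^*)\le hL\bar k_pC_2\,\Pi(t^*)+\Pi(t^*)<2\Pi(t^*)\,,
\]
which is a contradiction.

Thus $|\bar v|\le2\Pi$ as long as the solution exists. The same truncation then
gives (\ref{eq:C2}) on that interval, which excludes finite-time escape. Finally,
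$h^r(u+d)(ht)=\bar e^{(r)}(t)-\bar v(t)$ almost everywhere, $u+d$ is continuous,
$d$ is bounded, and $\Pi(t)\to\varepsilon$. All the assertions follow. \qed

\section{Analysis of the Predictor}\label{ap:predictor}

{\bf Properties of the Wills Functional}
\medskip

The following facts are known; (W5) is a form of the cone lemma of \cite{pls}.
They are derived here directly from (\ref{eq:Phi}).

\begin{description}
\item[(W1)] $\W$ is monotone under inclusion and invariant under rigid motions.
A point has $\W=1$. By Fubini's theorem, $\W(K\times[0,w])=(1+w)\W(K)$. Taking
$w=0$ shows that $\W$ does not depend on the ambient dimension.

\item[(W2)] If $S$ is symmetric and $S\ge I$, then $\W(SK)\le\det S\;\W(K)$.
Indeed, substitute $y=Sy'$ and use $\dist(Sy',SK)\ge\dist(y',K)$.

\item[(W3)] Deleting a coordinate does not increase $\W$. Indeed, let $\xi'$ be
the point of the projected body nearest to $y'$, and let $(\xi',\xi'')\in K$.
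Then $\dist((y',y''),K)^2\le|y'-\xi'|^2+(y''-\xi'')^2$. Integrate first in $y''$.

\item[(W4)] If a hyperplane meets a body $\Lambda$ in $\Lambda^0\ne\emptyset$ and
divides it into closed parts $\Lambda^\pm$, then
$\W(\Lambda^+)+\W(\Lambda^-)\le\W(\Lambda)+\W(\Lambda^0)$. Indeed, the smaller of
the two distances $\dist(y,\Lambda^\pm)$ equals $\dist(y,\Lambda)$. The larger is
at least $\dist(y,\Lambda^0)$, because the segment joining the two nearest points
meets $\Lambda^0$.

\item[(W5)] Let $\Lambda\subset\re^{n+2}$ have width $w$ in the last coordinate,
and let $\Lambda^0$ be a nonempty slice on which that coordinate is constant.
Then $\W(\Lambda)\ge\frac{w}{n+2}\W(\Lambda^0)$. Indeed, $\W(\Lambda)$ is at least
the integral of $\W$ over the parallel slices. Consider the slice at a fraction
$\tau$ of the way from $\Lambda^0$ to the top, or to the bottom, of $\Lambda$. By
convexity it contains a translate of $(1-\tau)\Lambda^0$. By (W2), its functional
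is at least $(1-\tau)^{n+1}\W(\Lambda^0)$. Integrate on both sides of
$\Lambda^0$.
\end{description}

In dimension $l$, (W1) gives $1\le\W(K/t)\le(1+\diam K/t)^l$. By dominated
convergence, $\Phi$ is finite and continuous in the Hausdorff metric. It is also
monotone, invariant under rigid motions, and not increased by deleting
coordinates. Furthermore,
\begin{equation}
\begin{gathered}
\Phi(\beta K)=\beta^p\Phi(K)\,,\qquad\Phi(K\times[0,w])=\Phi(K)+w^p\,,\\
\Phi(K)\ge(\diam K)^p\,.
\end{gathered}\label{eq:Phiprop}
\end{equation}
The inequality holds because $K$ contains a segment of length $\diam K$.

\medskip
{\bf Proof of Lemma~\ref{lem:cut}}
\medskip

Let $\Lambda:=\{(\xi,a^T\xi):\xi\in K\}$, and let $w$ be the length of the
interval $a^TK$. If $w=0$, then $\Lambda^\pm=\Lambda$ is congruent to $K$ and the
claim holds. Assume $w>0$.

The body $\Lambda$ is congruent to $(I+aa^T)^{1/2}K$ and is contained in
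$K\times a^TK$. By (W2) and (W1),
\begin{equation}
\ln\W(\Lambda/t)\le\ln\W(K/t)+\min\{\ln\gamma_2,\ w/t\}\,.\label{eq:gain}
\end{equation}
By convexity, $\Lambda^\pm$ depend continuously on $q\in a^TK$. At the left end
of this interval $\Lambda^+=\Lambda$, and at the right end $\Lambda^-=\Lambda$.
Hence some $q$ gives $\Phi(\Lambda^+)=\Phi(\Lambda^-)$. Fix such a $q$ and put
$w':=w/(n+2)$. The concavity of the logarithm, (W4), (W5) and monotonicity give
\begin{equation}
\frac{\ln\W(\Lambda^+/t)+\ln\W(\Lambda^-/t)}2
\le\ln\W(\Lambda/t)+\ln\frac{1+\min\{1,t/w'\}}2\,.\label{eq:loss}
\end{equation}
Integrate (\ref{eq:gain}) and (\ref{eq:loss}) against $t^{p-1}dt$. Splitting at
$t=w$, the last term of (\ref{eq:gain}) contributes at most
$w^p[\frac{\ln\gamma_2}p+\frac1{1-p}]$. The last term of (\ref{eq:loss}) vanishes
for $t\ge w'$ and is at most $t/w'-\ln2$ otherwise. It therefore contributes at
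most $(w')^p[1-\frac{\ln2}p]$. Since $p<1/2$ and
$(n+2)^{-p}\ge1-p\ln(n+2)$,
\begin{align*}
I_p\,[\Phi(\Lambda^\pm)-\Phi(K)]
&\le\frac{w^p}p\big[\ln\gamma_2+3p-(n+2)^{-p}\ln2\big]\\
&\le\frac{w^p}p\big[-\ln(2/\gamma_2)+p\,(3+\ln(n+2))\big]\,.
\end{align*}
The last expression is zero by (\ref{eq:p}). \qed

\medskip
{\bf Proof of Proposition~\ref{prop:predictor}}
\medskip

For $1\le j\le k$, put
$\xi^j:=(\beta\sigma_{j-1},\dots,\beta^n\sigma_{j-n},w_j/a_0)$. Then
$\sigma_j=a^T\xi^j-q_j$, and induction with (\ref{eq:update}) shows that
$\xi^j\in K_j'$.

The body $K_{j+1}$ is obtained from $\Lambda^+$ or $\Lambda^-$ by translating,
deleting and permuting coordinates, and scaling by $\beta$. Lemma~\ref{lem:cut}
and (\ref{eq:Phiprop}) therefore give
\[
\Phi(K_{j+1})\le\beta^p\Phi(K_j')\,,\qquad
\Phi(K_j')=\Phi(K_j)+(2M_j/a_0)^p\,.
\]
Since $\Phi(K_1)=0$ and $M_j\le\beta^{-(k-j)/2}M_k$, it follows that
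$\Phi(K_k')\le(2M_k/a_0)^p/(1-\beta^{p/2})$. Both $a^T\xi^k$ and $q_k$ lie in
$a^TK_k'$, and $|a|<2$. Hence
\[
|\sigma_k|\le2\diam K_k'\le\Gamma M_k\,,\qquad
\Gamma:=\frac4{a_0}\,(1-\beta^{p/2})^{-1/p}\,.
\]
With constants depending only on $\gamma$, one has $1/p\le C\ln n$ and
$1-\beta^{p/2}\ge p/(Cn)$. Thus $\ln\Gamma\le C_\gamma\ln^2n$. \qed

\section{Proof of Proposition~\ref{prop:filter}}\label{ap:filter}

{\bf (a)} If $\mathrm{Re}(1-z)>0$, then
$\mathrm{Re}\,(1-z)^{-1/2}\ge(2|1-z|)^{-1/2}$. In the unit disc, the fractions
multiplying $\kappa_1$ in (\ref{eq:Gh}) and (\ref{eq:G0}) have positive real
part. So both $|G_h|$ and $|G_0|$ are at most
$\gamma\exp[-\kappa_2(2|1-z|)^{-1/2}]$ there. Parseval's identity gives
$\|G_0\|_2\le\gamma$.

In the larger disc $|z+1|<2$, the function $G_0$ is analytic and
$\mathrm{Re}\frac{1+z}{1-z}>-\frac12$. The same bound thus holds up to a constant
factor, and $G_0$ is continuous up to the boundary circle. On that circle
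$|z|^2=1+|1-z|^2/2$. Cauchy's formula gives
\[
|G_{0,i}|\le C\sup_{0<y\le4}\ex^{-\kappa_2/\sqrt{2y}}\,(1+y^2/2)^{-i/2}\,.
\]
The first factor is at most $\exp(-i^{1/5}/C)$ for $y\le i^{-2/5}$. The second
satisfies such a bound for $y\ge i^{-2/5}$.

\medskip
{\bf (b)} For $|\omega|\le\pi$ and $|\phi|\le\omega_b$,
\[
|1-\rho\,\ex^{\im(\phi-\omega)}|\ge\omega^2/C\,.
\]
Indeed, if $|\omega|\le2\omega_b$, the left side is at least
$1-\rho\ge\omega^2/4$. Otherwise $\phi-\omega$ is at distance at least
$|\omega|/2$ from $2\pi\mathbb Z$.

Consequently, on $z=\ex^{-\im\omega}$, each $\omega$-derivative of the exponent
in (\ref{eq:Gh}) is bounded by a constant times a power of $1/|\omega|$,
uniformly in $h$. The square-root term absorbs all such powers. For all
$j,l\ge0$ we obtain
\begin{equation}
|\partial_\omega^jG_h(\ex^{-\im\omega})|
\le C_{j,l}\,|\omega|^l\,\ex^{-\kappa_1U_h(\omega)}\,,\qquad|\omega|\le\pi\,.
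\label{eq:flat}
\end{equation}
Here $U_h(\omega):=\int\mathcal P_\rho(\omega-\phi)\,\mu_h(d\phi)\ge0$, and
$\mathcal P_\rho$ is the Poisson kernel, normalized to have mean one.

Thus $G_h$ is continuous on the closed disc and smooth on the circle, uniformly
in $h$. This proves the decay of its coefficients. As $h\to0$, one has $\rho\to1$
and $\mu_h$ concentrates at zero, so $G_h\to G_0$ locally uniformly in the open
disc. Each coefficient therefore converges, and the uniform decay gives
convergence in $\ell^1$.

\medskip
{\bf (c)} The function $Q_h:=G_h/(1-z)^r$ is also continuous on the closed disc
and, by (\ref{eq:flat}), uniformly smooth on the circle. Its coefficients
$Q_{h,i}$ therefore decay as in (b). Let $B$ be the $r$-fold convolution of the
indicator of $[0,1]$. Then $(1-z)^rf=B*f^{(r)}$, so
$g_h:=\sum_iQ_{h,i}B(\cdot-i)$ has the stated properties. Its transform is
$\hat g_h(\omega)=G_h(\ex^{-\im\omega})/(\im\omega)^r$. By (\ref{eq:flat}) and
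periodicity,
\begin{equation}
|\hat g_h(\omega)|+|\hat g_h'(\omega)|
\le\frac{C\,\ex^{-\kappa_1U_h(\omega)}}{1+|\omega|}\,,\qquad\omega\in\re\,.
\label{eq:ghat}
\end{equation}

\medskip
{\bf (d)} Choose an integer $J$, independent of $h$, such that
\begin{equation}
\theta^2\psi\big(\theta(\nu+3/J)\big)+1-\psi(\nu)\ge\theta^3\,,\qquad
0\le\nu\le1\,.\label{eq:J}
\end{equation}
For $s=0$ it suffices that $\theta(1+3/J)\le1$. For $s>0$, the left side
converges uniformly, as $J\to\infty$, to
$\theta^2\psi(\theta\nu)+1-\psi(\nu)\ge\theta^2$.

Let $\nu_l:=l/J$. Take a smooth even partition of unity
$\chi_0,\dots,\chi_{J+1}$ on $\re$, with $\chi_l$ supported in
$\nu_l\le|\nu|\le\nu_l+2/J$ for $l\le J$, and $\chi_{J+1}$ supported in
$|\nu|\ge\nu_{J+1}$. We estimate the disturbance and the filter on each piece.

First, for each $l$ there is an integer $j=j(l)\le CE$, with $j(0)=0$, such that
\begin{equation}
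(\nu_l\omega_c)^{-j}(h\Omega)^j(j!)^s\le\ex^{-[1-\psi(\nu_l)]E+o(E)}\,.
\label{eq:decay}
\end{equation}
For $l=0$ this is trivial. For $s>0$ and $l\ge1$, put $y:=\nu_l^{1/s}E/s$ and
$j:=\lfloor y\rfloor$. The left side is then $(j!/y^j)^s=\ex^{-sy+o(E)}$, by
Stirling's formula. For $s=0$, take $j=0$ if $l\le J$, and
$j=\lceil E/\ln\nu_{J+1}\rceil$ if $l=J+1$.

Second, the fraction of the mass of $\mathcal P_\rho$ lying outside
$[-\omega_c/J,\omega_c/J]$ is at most $CJ(1-\rho)/\omega_c=o(1)$. The function
$\psi$ is nonincreasing in $|\nu|$, and $\kappa_1\pi(s+1)/\omega_b=\theta^2E$.
Hence, for $l\le J$ and $|\omega|\le(\nu_l+2/J)\omega_c$,
\begin{equation}
\kappa_1U_h(\omega)\ge\theta^2\psi\big(\theta(\nu_l+3/J)\big)E-o(E)\,.
\label{eq:U}
\end{equation}

Now define
$\hat g_{h,l}(\omega):=\hat g_h(\omega)\chi_l(\omega/\omega_c)/(\im\omega)^{j(l)}$.
The Cauchy--Schwarz inequality and Plancherel's theorem give
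$\|g\|_{L^1}\le C(\|\hat g\|_{L^2}+\|\hat g'\|_{L^2})$. By (\ref{eq:ghat}), the
function $g_{h,l}$ and its derivatives up to order $j(l)$ are thus integrable.
Integration by parts yields
\[
g_h*\bar d=\sum_{l=0}^{J+1}g_{h,l}*\bar d^{\,(j(l))}\,.
\]
Differentiating $\hat g_{h,l}$ introduces only factors polynomial in $E$, so the
same inequality gives
\[
\|g_{h,l}\|_{L^1}\le\ex^{o(E)}(\nu_l\omega_c)^{-j(l)}
\sup_{\chi_l(\omega/\omega_c)\ne0}\ex^{-\kappa_1U_h(\omega)}\,.
\]
By (\ref{eq:f}) and (\ref{eq:J})--(\ref{eq:U}), each term with $l\le J$ is at
most $\ex^{-\theta^3E+o(E)}$. The last term is at most $\ex^{-E+o(E)}$, by
(\ref{eq:decay}) and $U_h\ge0$. Since $\theta^3>1-\delta$, (d) follows. \qed

\section{Proof of Proposition~\ref{prop:hold}}\label{ap:hold}

{\bf Interpolation Weights}
\medskip

Write $P_k[g](k-\tau)=\sum_{i\in\mathcal N}\ell_i(\tau)g(k-i)$, where
$\ell_i(\tau):=\prod_{i'\in\mathcal N\setminus\{i\}}\frac{\tau-i'}{i-i'}$. We
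claim that
\begin{equation}
\sum_{i\in\mathcal N}(1+i)^r|\ell_i^{(j)}(\tau)|\le C\,,\qquad
|\tau|\le1\,,\quad0\le j\le r\,.\label{eq:weights}
\end{equation}
By Cauchy's estimates, it suffices to bound each $\ell_i$ for complex
$|\tau|\le2$. For $i<j_0+r$ the product is bounded, since the reciprocals of the
nonzero nodes have a bounded sum.

Let $i=\lfloor l^2/3\rfloor$ with $j_0\le l\le m$. The $j_0+r$ small nodes
contribute a factor of at most $Cl^{-2j_0-2r}$. For another node
$i'=\lfloor l'^2/3\rfloor$,
\[
\Big|\frac{\tau-i'}{i-i'}\Big|\le
\frac{l'^2}{|l^2-l'^2|}\cdot\frac{1+6/l'^2}{1-3/|l^2-l'^2|}\,.
\]
The product of the last fractions is bounded, because
$|l^2-l'^2|\ge\max\{12,(l-l')^2\}$. Moreover,
\[
\prod_{1\le l'\le m,\ l'\ne l}\frac{l'^2}{|l^2-l'^2|}
=\frac{2\,(m!)^2}{(m-l)!\,(m+l)!}\le2\,.
\]
Omitting the indices $l'<j_0$ multiplies this product by at most $l^{2j_0-2}$.
Hence $|\ell_i|\le Cl^{-2r-2}$, which proves (\ref{eq:weights}).

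\medskip
{\bf Error Between Samples}
\medskip

Write $f=f_1+f_2$ with $f_1^{(r)}=\bar d$ and $f_2^{(r)}=\bar v$. By
(\ref{eq:hold}) and Leibniz's rule, it suffices to bound on $[k,k+1]$ the
derivatives of order $j\le r$ of
\[
f-P_{k'}[c]=P_{k'}[\bar e]+(f_2-P_{k'}[f_2])+(f_1-P_{k'}[f_1])\,,\qquad
k'\in\{k,k+1\}\,.
\]
The first term is covered by (\ref{eq:weights}).

In the second term, subtract from $f_2$ its Taylor polynomial of degree $r-1$ at
$k'$, which $P_{k'}$ reproduces. The remainder is at most $i^r\sup|\bar v|$ at
$k'-i$. Its derivatives of order at most $r$ are bounded by $\sup|\bar v|$ on
$[k,k+1]$. So (\ref{eq:weights}) applies again.

For the third term, list the nodes as $i_0<\dots<i_{m+r}$. By Rolle's theorem,
$(f_1-P_{k'}[f_1])^{(j)}$ has $m+r+1-j$ distinct zeros, the $l$-th of which lies
in $[k'-i_{l+j},k'-i_l]$. It is therefore the error in interpolating $f_1^{(j)}$
at these zeros. By the Lagrange remainder formula, on $[k,k+1]$ it is at most
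\[
\frac{\sup|\bar d^{(m+1)}|}{(m+1)!}\prod_{i\in\mathcal N}(1+i)
\le C(m+1)^s\Big(\frac{h\Omega}3\Big)^m(m!)^{s+1}
\le\ex^{-(s+1)m+o(m)}\,.
\]
Here we used $\prod_{i\in\mathcal N}(1+i)\le C3^{-m}(m!)^2$ and
$h\Omega/3\le m^{-(s+1)}$. By (\ref{eq:E}),
$E\le(s+1)[\pi\ln2/(h\Omega)]^{1/(s+1)}$. Since $\pi\ln2<3$, the bound is at most
$\ex^{-E}$ for small $h$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}

Use normalized time, and let $c$ solve (\ref{eq:u}) with zero initial conditions.
Then $\bar e=f-c$ and $f^{(r)}=\bar d$, so choosing $f$ fixes both $d$ and
$x(0)$. Choose $\theta\in(0,1)$ and an integer $J$ such that
\begin{equation}
\theta(s+1)\Big(\frac1{s+1}-\frac1J+\delta\Big)>1\,.\label{eq:rate}
\end{equation}

{\bf A Random Disturbance}
\medskip

Let $\varphi$ be a Schwartz function with spectrum inside
$(-\pi/\theta,\pi/\theta)$, equal to one at zero and to zero at the other
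integers. For instance, multiply $\sin(\pi t)/(\pi t)$ by a Schwartz function of
narrow spectrum that equals one at zero. Put $T_1:=2\pi J/(\theta\omega_c)$ and,
for $1\le l\le J$,
\[
\omega_l:=(l-\tfrac12)\,\omega_c/J\,,\qquad
A_l:=A_0\,h^r\,\ex^{-[1-\psi(l/J)]E}\,.
\]
Let the $\xi_{l,i}$ be independent and uniform in the complex unit disc, and
define
\[
f(t):=\sum_{l=1}^JA_l\,\mathrm{Re}\Big[\ex^{\im\omega_lt}
\sum_{i\in\mathbb Z}\xi_{l,i}\,\varphi(t/T_1-i)\Big]\,.
\]
The $l$-th term is bounded by $CA_l$, and its spectrum lies in
$(l-1)\omega_c/J<|\omega|<l\omega_c/J$. For $0\le\nu\le1$ and $j\ge0$,
\[
(\nu\omega_c)^j\le\ex^{[1-\psi(\nu)]E}(h\Omega)^j(j!)^s\,.
\]
This is clear for $s=0$, and it follows from $y^j/j!\le\ex^y$, with
$y=\nu^{1/s}E/s$, for $s>0$. Once $\omega_c\le1$, Bernstein's inequality thus
shows that every realization satisfies (A1), provided that $A_0>0$ is a small
enough constant. It also gives $\|x(0)\|\le Ch\le R$ for small $h$.

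Let $\varphi_1$ be a Schwartz function with spectrum inside
$(-\pi/\theta,\pi/\theta)$ and with $\hat\varphi_1=1$ near the spectrum of
$\varphi$. Demodulating and filtering the $l$-th band gives
\begin{equation}
A_l\,\xi_{l,i}=\frac2{T_1}\sum_{k\in\mathbb Z}
f(k)\,\ex^{-\im\omega_lk}\,\varphi_1(i-k/T_1)\,.\label{eq:demod}
\end{equation}
The sum equals the corresponding integral by Poisson's formula, since the
integrand has spectrum in $[-2\omega_c,2\omega_c]$. The moduli of the weights in
(\ref{eq:demod}) sum to at most $C$.

\medskip
{\bf Counting the Bit Strings}
\medskip

Let $\varepsilon_1:=\ex^{-(1+\delta)E}$. Let $\mathcal S(k_0)$ be the set of
realizations for which $|e(kh)|\le\varepsilon_1$ for all $k\ge k_0$. Suppose that
two of its members produce the same bits $b_1,\dots,b_{k_1}$. They then have the
same $c$ on $[0,k_1]$, so their values $f(k)$ differ by at most
$2\varepsilon_1/k_p$ for $k_0\le k\le k_1$.

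The functions $f$ are uniformly bounded and $\varphi_1$ decays rapidly. Hence, by
(\ref{eq:demod}), there is $k_2$, independent of $k_1$, such that the two values
of $\xi_{l,i}$ differ by at most $C\varepsilon_1/A_l$ whenever
$iT_1\in[k_0+k_2,k_1-k_2]$. There are $2^{k_1}$ bit strings. The outer
probability of $\mathcal S(k_0)$ is therefore at most
\[
2^{k_1}\prod_{l=1}^J(C\varepsilon_1/A_l)^{2k_1/T_1}\,,
\]
up to a factor independent of $k_1$.

Now $\ln[A_l/(C\varepsilon_1)]=[\psi(l/J)+\delta-o(1)]E$, and
$\frac1J\sum_l\psi(l/J)\ge\frac1{s+1}-\frac1J$. Also
$2JE/T_1=\theta(s+1)\ln2$. By (\ref{eq:rate}), for small $h$,
\[
\frac2{T_1}\sum_{l=1}^J\ln\frac{A_l}{C\varepsilon_1}>\ln2\,.
\]
Letting $k_1\to\infty$ shows that each $\mathcal S(k_0)$ is a null set. Some
realization lies outside all of them, and for it $|e(kh)|>\varepsilon_1$
infinitely often. \qed

\end{document}
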